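# Beyond Two Steps: Subspace Shrinkage/Thresholding and the Best Deterministic Convergence Exponent of a Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**—Accelerated iterative shrinkage/thresholding (IST) algorithms minimize a regularized least squares criterion with error $O(N^{-2})$ after $N$ products by the observation operator or its adjoint, whatever the convex regularizer. We determine how the best achievable exponent depends on the regularizer. The setting is that of deterministic algorithms charged only for those products, in the worst case over operators of norm at most one, data, and regularization parameters, with a solution in the unit ball of the regularizer. We introduce subspace IST (SubIST), a monotonic algorithm whose steps are denoising problems in a metric that differs from the identity by a low-rank matrix. For every norm regularizer, a suitable version of SubIST attains any power-law bound that holds for the best achievable error at all $N$, up to a factor $\log^4N$ and with no dependence on the dimension. This general version is not constructive, but a simple thresholding version suffices for the usual regularizers. When $N$ is less than half the number of unknowns, the optimal rate is $N^{-3}$, up to a factor $\log^2N$, for total variation on dyadic square images. It is $N^{-2-a}$, up to constants, for the two-dimensional Besov sequence norms of smoothness $a$, with $1\le p\le2$ and $a\ge2/p-1$.

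**Key Words:** Inverse problems, convex optimization, total variation, wavelets, majorization-minimization, oracle complexity, widths.

## I. INTRODUCTION

### A. Problem Formulation

In deblurring, tomography, and other linear inverse problems, an image is commonly estimated from data $y$ by minimizing

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),\qquad x\in\mathbb R^m, \tag{1}$$

where $K$ is the observation operator, $\Phi$ is a convex regularizer, and $\lambda>0$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and the problem is scaled so that $\|K\|\le1$.

The two ingredients of (1) are known to very different degrees. The operator is often available only through routines that multiply by $K$ and $K^T$. The regularizer is chosen by the user, so it is known completely, and it is chosen because it confines the solution to a small set. The standard convergence rates make no use of this fact. We ask: *for a given regularizer, how many products by $K$ and $K^T$ does it take to minimize (1)?*

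### B. Previous Algorithms

IST [6], [8] alternates a gradient step with a denoising step. Bioucas-Dias and Figueiredo [4] observed large speed gains from a two-step recursion, TwIST. They treated total variation (TV), $\ell^p$, and Besov regularizers in a single framework, and attributed speed mainly to the structure of the algorithm and the conditioning of $K$. FISTA [1] later gave the bound $O(N^{-2})$ for all convex regularizers. When the data term is any smooth convex function and the regularizer is a black box, exactly optimal methods are now known [10], [18]. The exponent 2 is optimal for least squares over a Euclidean ball [13].

Guzmán [9] asked whether feasible sets smaller than the natural ball allow faster rates. The closest result to ours is that of Ouyang [14], who obtained $O(N^{-3})$ for convex quadratics over the $\ell^1$ ball by acquiring the matrix columns of a few troublesome coordinates. Our thresholding rule uses this idea, and that case of our results is his. Low-rank models of a matrix have also been used to save products in matrix games [11]. Two ingredients of our iteration have precedents in subspace acceleration of shrinkage [7] and in denoising under quasi-Newton metrics [2].

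We also recall, but have not been able to consult, recent work of Martínez-Rubio, Guzmán, and coauthors, which approaches the question of [9] through online games and sequential complexity measures. We claim no priority for that viewpoint, or for the exponents of unweighted $\ell^p$ balls.

### C. Contributions

We introduce SubIST, in which the majorizer of IST, exact at one point, is replaced by one that is exact on a growing subspace. A single inequality (Theorem 2) bounds its error for any convex regularizer under which the steps exist. It reduces the design of a fast algorithm to a geometric problem that involves neither $K$ nor $y$.

Our central result (Theorem 3) is that this reduction loses almost nothing. For every norm $\Phi$, the value of the geometric problem determines the best power law that deterministic algorithms can guarantee, up to logarithmic factors in $N$. We then compute the rates for the norms considered in [4]. In particular, TV-regularized restoration of dyadic square images can be carried out at the rate $N^{-3}\log^2N$ for every operator, and no deterministic algorithm improves the exponent 3 uniformly in the image size.

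All these results count products by $K$ and $K^T$. A SubIST step costs more than an ordinary denoising step, and $O(N)$ images must be stored. We make no claim about running time and report no experiments.

### D. Summary of the Paper

Section II describes the regularizers, and Section III defines the best achievable error. Section IV explains why the usual algorithms cannot exploit the regularizer. SubIST and the main theorem are in Section V, and Section VI derives explicit rates. The appendices contain the tools and the proofs.

The letter $c$ denotes a positive absolute constant, which may change from line to line. Logarithms are natural.

## II. REGULARIZERS AND DENOISING

### A. Convex Regularizers

We assume that $\Phi$ is convex, proper, and lower semi-continuous, and that either $f$ is coercive or $\Phi$ is a seminorm. Then $f$ plus any non-negative quadratic form has a minimizer. Indeed, in the seminorm case the sum is invariant along the common null space of its three terms and coercive on the complement.

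The denoising function is $\Psi_\lambda(z)=\arg\min_x\{\frac12\|x-z\|^2+\lambda\Phi(x)\}$. For a seminorm we write

$$\mathcal B=\{x:\Phi(x)\le1\},\qquad h(z)=\sup_{x\in\mathcal B}\langle z,x\rangle .$$

### B. Total Variation

Consider images of $m=2^J\times2^J$ pixels. The non-isotropic TV is the sum of the absolute differences between adjacent pixels. The isotropic TV combines the horizontal and vertical differences at each pixel in the Euclidean norm. They satisfy

$$\Phi_{\rm iTV}(x)\le\Phi_{\rm niTV}(x)\le\sqrt2\,\Phi_{\rm iTV}(x),\qquad \Phi_{\rm niTV}(x)\le4\|x\|_1, \tag{2}$$

and $\Phi_{\rm TV}$ stands for either one. The following is the theorem of Cohen, DeVore, Petrushev, and Xu [5], applied to the function on the unit square that equals $2^Jx_i$ on pixel $i$.

*Theorem 1:* Among the coefficients of $x$ on the non-constant vectors of the orthonormal two-dimensional Haar basis, the $k$-th largest in absolute value is at most $c\,\Phi_{\rm TV}(x)/k$.

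### C. Weighted $\ell^p$ and Besov Norms

Given an orthonormal basis $\psi_1,\dots,\psi_m$, weights $0<\omega_1\le\dots\le\omega_m$, and $1\le p\le2$, let

$$\Phi_{p,\omega}(x)=\Big(\sum_i|\omega_i\langle\psi_i,x\rangle|^p\Big)^{1/p}. \tag{3}$$

For a two-dimensional wavelet basis ordered from coarse to fine, the weights $\omega_i=i^{\,a/2+1/2-1/p}$ give, up to equivalence, the sequence norm of the Besov space $B^a_p(L^p)$. They are non-decreasing when $a\ge2/p-1$.

## III. THE BEST ACHIEVABLE ERROR

Fix a seminorm $\Phi$. Call $(K,y,\lambda)$ *admissible* if $\|K\|\le1$, $\lambda>0$, and $f$ has a minimizer in $\mathcal B$. The number of rows of $K$ is arbitrary.

An *algorithm with $N$ products* is given $\Phi$, $y$, and $\lambda$. It requests at most $N$ products of the form $Kv$ or $K^Tz$, and then returns a point $x_{\rm out}$. Each request, and the output, may be any deterministic function of what has been seen. Define

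$$E_N=E_N(\Phi)=\inf_{\text{algorithms}}\ \sup_{\text{admissible }(K,y,\lambda)}\big[f(x_{\rm out})-\min f\big]. \tag{4}$$

This sequence is non-increasing. The following lower bound adapts the classical one [13] and is proved in Appendix C.1.

*Proposition 1:* Suppose that the orthogonal projection of $\mathcal B$ onto a subspace of dimension at least $2(N+1)$ contains the centered ball of radius $\rho$ of that subspace. Then

$$E_N\ge\frac{\rho^2}{64(N+1)^2}.$$

## IV. PREVIOUS ALGORITHMS

### A. Iterative Shrinkage/Thresholding

The IST step $x_{t+1}=\Psi_\lambda(x_t+K^T(y-Kx_t))$ minimizes

$$f(x)+\tfrac12\|x-x_t\|^2-\tfrac12\|Kx-Kx_t\|^2, \tag{5}$$

which majorizes $f$ and agrees with it at $x_t$.

### B. Multi-Step Methods with Fixed Coefficients

TwIST and FISTA combine past iterates with coefficients fixed in advance. Such a method cannot improve on the exponent 2 for any regularizer.

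To see this, take $x\in\mathcal B$, $K=\sqrt\xi\,I$, and $y=Kx$, start at zero, and let $\lambda\to0$. After $n$ iterations the error tends to $\frac12\xi P(\xi)^2\|x\|^2$, where $P$ is a polynomial of degree at most $n$ with $P(0)=1$. Bernstein's inequality for $tP(t^2)$ at $t=0$ gives $\max_{\xi\in[0,1]}\xi P(\xi)^2\ge(2n+1)^{-2}$.

For TV, it is also not possible to approximate all solutions from a fixed subspace of small dimension, because $\mathcal B$ contains every one-pixel image of height $1/4$. This suggests a subspace that adapts to the problem.

## V. SUBSPACE IST (SubIST)

### A. Motivation and Definition

Replace the point $x_t$ in (5) by a subspace $V$:

$$Q_V(x)=f(x)+\tfrac12\operatorname{dist}(x,V)^2-\tfrac12\operatorname{dist}(Kx,KV)^2. \tag{6}$$

Since $\|K\|\le1$, we have $Q_V\ge f$, with equality on all of $V$. If $z_1,z_2,\dots$ is an orthonormal basis of $KV$, then $Q_V=F_V+\frac12\operatorname{dist}(\cdot,V)^2$, where

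$$F_V(x)=\tfrac12\|y\|^2-\langle K^Ty,x\rangle+\tfrac12\sum_j\langle K^Tz_j,x\rangle^2+\lambda\Phi(x). \tag{7}$$

The function $F_V$ is convex, satisfies $F_V\le f$, and is known after $1+2\dim V$ products. Minimizing $Q_V$ is therefore a denoising problem in a metric of the form identity plus low rank, and needs no further access to $K$.

For $t=1,\dots,n$, SubIST does the following.

1. Choose some *extra vectors*. Let $V_t$ be the span of $u_1,\dots,u_{t-1}$ and of all extra vectors chosen so far.
2. Compute $x_t\in\arg\min Q_{V_t}$.
3. If $x_t\in V_t$, stop. Otherwise write the component of $x_t$ orthogonal to $V_t$ as $r_tu_t$, with $r_t>0$ and $\|u_t\|=1$.

The vectors $u_t$ are orthonormal, and $x_t\in V_{t+1}$. We write

$$s_t=u_1+\dots+u_t,\qquad \|s_t\|^2=t .$$

A *rule* prescribes the extra vectors of step $t$ as a function of $u_1,\dots,u_{t-1}$. A sequence of unit vectors *complies* with the rule if $u_t\perp V_t$ for each $t$. A rule for $n$ steps may use at most $2n$ extra vectors along any complying sequence. Thus $\dim V_n\le3n-1$, and $n$ steps take fewer than $6n$ products.

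### B. Convergence of SubIST

*Theorem 2:* Let $\Phi$ be as in Section II-A, and use any rule. Then $f(x_t)$ is non-increasing, and if SubIST stops, it does so at a minimizer of $f$. Otherwise, for every $x$ with $f(x)<f(x_n)$, all the numbers $\langle u_t,x\rangle$ are positive and

$$f(x_n)-f(x)\le\frac{2\,\langle s_n,x\rangle^2}{n^3}. \tag{8}$$

The proof is in Appendix B.1. If the algorithm stops early, $x_n$ denotes its last iterate, and all error bounds below hold trivially.

The Cauchy–Schwarz inequality turns (8) into the familiar bound $2\|x\|^2/n^2$. The purpose of the extra vectors is to do better, by keeping $s_n$ poorly correlated with every likely solution.

### C. Two Explicit Rules

The *thresholding rule* uses an orthonormal basis $\{\psi_i\}$, with $n<m$. At the first step it adds $\psi_1,\dots,\psi_n$. At step $t>1$ it adds every $\psi_i$, not yet added, for which $|\langle\psi_i,s_{t-1}\rangle|\ge1$.

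*Proposition 2:* This rule uses at most $2n$ vectors. For any $\Phi$ as in Section II-A, every $x$, and all $p\in[1,2]$ simultaneously,

$$f(x_n)-f(x)\le\frac{8}{n^{1+2/p}}\Big(\sum_{i>n}|\langle\psi_i,x\rangle|^p\Big)^{2/p}. \tag{9}$$

With the Haar basis of Section II-B, and $\psi_1$ constant, we also have

$$f(x_n)-f(x)\le c\,\frac{\log^2(2n)}{n^3}\,\Phi_{\rm TV}(x)^2. \tag{10}$$

The right-hand sides depend on the regularity of $x$, not on the regularizer being used. For example, (10) also covers TV combined with bounds on the pixel values.

The second rule needs no basis. Let $g_H$ denote a standard Gaussian vector in a subspace $H$.

*Proposition 3:* Let $\Phi$ be a norm, let $\dim V_0\le n$, and put $G=\mathbb E\,h(g_{V_0^\perp})$. There is a deterministic rule under which every complying sequence satisfies $h(s_n)\le c\sqrt{\log(2n)}\,G$. Consequently,

$$f(x_n)-f(x)\le c\,\frac{G^2\log(2n)}{n^3}\,\Phi(x)^2 .$$

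The proofs are in Appendices B.2 and B.3.

### D. Optimality for Every Norm

Theorem 2 suggests the following width of the regularizer:

$$w_n=\inf_{\text{rules}}\ \sup\big\{\langle s_n,x\rangle:\ u_1,\dots,u_n\text{ complies},\ x\in\mathcal B,\ \langle u_t,x\rangle\ge0\ \ \forall t\big\}, \tag{11}$$

where an empty supremum is zero. It depends only on $\mathcal B$. The main theorem compares it, in both directions, with the best error of all deterministic algorithms.

*Theorem 3:* Let $\Phi$ be any norm on $\mathbb R^m$. Put $R=\max_{x\in\mathcal B}\|x\|$ and $e_N=\sqrt{NE_N}$.

(i) For every $w>w_n$, some rule makes SubIST satisfy $f(x_n)-f(x)\le2w^2\Phi(x)^2/n^3$ for all $x$, $y$, $\lambda>0$, and $\|K\|\le1$. In particular,

$$w_n\ge n\,e_{6n}/\sqrt{12}.$$

(ii) For $n\ge1$,

$$w_n\le c\log(2n)\Big(R+\sum_{N=1}^ne_N\Big).$$

(iii) For $n\ge32$,

$$w_n\le c\sqrt{\log(2n)}\sum_{N\ge n/32}e_N\log(2N).$$

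(iv) Let $r>0$ and $B\ge R$, and suppose that $E_N\le B^2N^{-r}$ for all $N\ge1$. Then for each $n$ there is a rule, depending only on $\Phi$ and $n$ and not on $(K,y,\lambda)$, with which SubIST satisfies

$$f(x_n)-f(x)\le c_r\,B^2\,\Phi(x)^2\,\frac{\log^4(2n)}{n^r}\qquad\text{for all }x .$$

The constant $c_r$ depends only on $r$.

Parts (i)–(iii) say that $E_N$ obeys a bound of order $N^{-r}$ exactly when $w_n$ obeys one of order $n^{(3-r)/2}$, apart from logarithms. Part (ii) gives the converse for $r\le3$, and part (iii) for $r>3$. Since $E_N=0$ for $N\ge m$, the content of these statements is that the constants depend on neither $m$ nor $\Phi$. The proof is in Appendix C.

## VI. RATES FOR SPECIFIC REGULARIZERS

*Corollary 1:* For $6\le N\le m/2-1$, the error $E_N$ satisfies the bounds in Table I. The upper bounds are attained by SubIST. The omitted factors are absolute constants, except that in the Besov row they depend on $a$.

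TABLE I. BEST DETERMINISTIC ERROR AFTER $N$ PRODUCTS.

| Regularizer | Lower bound | Upper bound |
|---|---|---|
| TV, dyadic square images | $N^{-3}$ | $N^{-3}\log^2N$ |
| $\Phi_{p,\omega}$, $1\le p\le2$ | $\omega_{2N+2}^{-2}\,N^{-1-2/p}$ | $\omega_{\lfloor N/6\rfloor+1}^{-2}\,N^{-1-2/p}$ |
| Besov, $1\le p\le2$, $a\ge2/p-1$ | $N^{-2-a}$ | $N^{-2-a}$ |
| Nuclear norm, $d\times d$ matrices, $N\ge d$ | $d\,N^{-3}$ | $d\,N^{-3}\log N$ |

*Proof:* For the upper bounds take $n=\lfloor N/6\rfloor$. The first two rows follow from (10) and (9), and the third is a case of the second. The last follows from Proposition 3 with $V_0=\{0\}$, since the expected spectral norm of a $d\times d$ standard Gaussian matrix is at most $2\sqrt d$.

For the lower bounds put $L=N+1$ and apply Proposition 1 to a ball contained in $\mathcal B$.

- On images supported on $2L$ fixed pixels, (2) gives $\Phi_{\rm TV}(x)\le4\sqrt{2L}\,\|x\|$.
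- On the span of $\psi_1,\dots,\psi_{2L}$, we have $\Phi_{p,\omega}(x)\le\omega_{2L}(2L)^{1/p-1/2}\|x\|$.
- On matrices supported on $\lceil2L/d\rceil$ fixed rows, the nuclear norm is at most $\sqrt{4L/d}$ times the Frobenius norm. ■

For TV, accuracy $\varepsilon$ therefore takes about $\varepsilon^{-1/3}$ products, up to a logarithmic factor. The methods of Section IV-B need order $\varepsilon^{-1/2}$ on the same class of problems.

## VII. CONCLUDING REMARKS

The number of operator products needed to minimize (1) depends on the regularizer at the level of the exponent. For every norm, the best deterministic exponent is described by the width (11). It is attained, up to logarithms, by making the IST majorizer exact on a subspace. For TV and the Besov norms of Section II, a suitable subspace is found by thresholding wavelet coefficients.

Several questions remain open. We do not know whether a logarithmic factor is necessary for TV. The lower bounds concern deterministic algorithms and general operators, and they use a value of $\lambda$ that decreases with $N$. They do not exclude gains from randomization, from special operators, or from a fixed $\lambda$. Finally, a version with bounded memory and ordinary denoising steps would be needed to benefit when products by $K$ are cheap.

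## APPENDIX A: TOOLS FROM CONVEX GEOMETRY

Let $D$ be a symmetric convex body in a Euclidean space $X$ of dimension $k$, with norm $\|\cdot\|_D$ and support function $h_D$. The first result is due to Figiel, Tomczak-Jaegermann, and Pisier [16, Ch. 3]. The second is the polar form of the low-$M^*$ estimate of Pajor and Tomczak-Jaegermann [15].

*Theorem 4:* There is a symmetric positive definite map $T$ on $X$ such that

$$\mathbb E\|Tg_X\|_D\cdot\mathbb E\,h_D(T^{-1}g_X)\le c\,k\log(2k).$$

*Theorem 5:* For $1\le j<k$, there is a subspace of codimension at most $j$ on which the orthogonal projection of $D$ contains the centered ball of radius $\sqrt j/(c\,\mathbb E\|g_X\|_D)$.

We also use a consequence of Jensen's inequality: the expected norm of a centered Gaussian vector is monotonic in its covariance, in the positive semi-definite order.

## APPENDIX B: PROOFS OF THE CONVERGENCE BOUNDS

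### B.1. Proof of Theorem 2

The gradient of $\frac12\operatorname{dist}(\cdot,V_t)^2$ at $x_t$ is $r_tu_t$, read as zero if $x_t\in V_t$. Hence $-r_tu_t\in\partial F_{V_t}(x_t)$. Since $\langle u_t,x_t\rangle=r_t$, every $x$ satisfies

$$F_{V_t}(x_t)\le F_{V_t}(x)+r_t\langle u_t,x\rangle-r_t^2 .$$

Using $f(x_t)\le F_{V_t}(x_t)+r_t^2/2$ and $F_{V_t}\le f$, we obtain

$$f(x_t)+r_t^2/2\le f(x)+r_t\langle u_t,x\rangle. \tag{12}$$

If $r_t=0$, this says that $x_t$ is a minimizer. For $t\ge2$, taking $x=x_{t-1}\in V_t$ gives

$$f(x_t)+r_t^2/2\le f(x_{t-1}). \tag{13}$$

Now let $f(x)<f(x_n)$. Put $\varepsilon_t=f(x_t)-f(x)>0$ and $a_t=\langle u_t,x\rangle$, and set $1/\varepsilon_0=0$. By (12), $r_ta_t\ge\varepsilon_t+r_t^2/2$, so $a_t>0$. Together with (13), this gives

$$\frac1{\varepsilon_t}-\frac1{\varepsilon_{t-1}}\ge\frac1{\varepsilon_t}-\frac1{\varepsilon_t+r_t^2/2}=\frac{r_t^2/2}{\varepsilon_t(\varepsilon_t+r_t^2/2)}\ge\frac1{2a_t^2}.$$

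Summing, and using the convexity of $a\mapsto a^{-2}$,

$$\frac1{\varepsilon_n}\ge\frac12\sum_ta_t^{-2}\ge\frac{n^3}{2(\sum_ta_t)^2},$$

which is (8). ■

### B.2. Proof of Proposition 2

Once $\psi_i$ is added, all later $u_t$ are orthogonal to it, so $\langle\psi_i,s_t\rangle$ stops changing. Each vector added after the first step thus contributes at least 1 to $\|s_t\|^2\le n$. There are therefore at most $n$ such vectors.

A coefficient changes only while its absolute value is below 1, and then by at most 1. Hence the coefficients of $s_n$ vanish for $i\le n$, are bounded by 2 in absolute value, and have Euclidean norm $\sqrt n$. Their norm with the exponent conjugate to $p$ is then at most $2n^{1-1/p}$. Hölder's inequality and (8) give (9).

For (10), separate the $n$ largest non-constant Haar coefficients of $x$ from the others. By Theorem 1,

$$|\langle s_n,x\rangle|\le c\,\Phi_{\rm TV}(x)\Big[2\sum_{k\le n}\frac1k+\sqrt n\Big(\sum_{k>n}\frac1{k^2}\Big)^{1/2}\Big]\le c\,(3+2\log n)\,\Phi_{\rm TV}(x).$$

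Substituting into (8) completes the proof. ■

### B.3. Proof of Proposition 3

Put $\tau=(4\log(2n))^{-1/2}\le1$ and $s_0=0$. Define

$$H_t=(V_0+\operatorname{span}\{u_1,\dots,u_t\})^\perp,\qquad J_t(z)=\mathbb E\,h(z+g_{H_t}).$$

The rule first adds a basis of $V_0$. At each step $t$ it also adds one subgradient of the convex function $J_{t-1}$ at $\tau s_{t-1}$. This makes at most $2n$ vectors.

Fix a complying sequence and a step $t$. Let $\phi(\xi)=J_t(\tau s_{t-1}+\xi u_t)$, and let $\gamma$ be a standard normal variable. The function $\phi$ is convex. It is $2G$-Lipschitz, because $G\ge\mathbb E|\gamma|\,h(u_t)$. Moreover,

$$\mathbb E\,\phi(\xi+\gamma)=J_{t-1}(\tau s_{t-1}+\xi u_t).$$

Since $u_t$ is orthogonal to the chosen subgradient, this expression is minimal at $\xi=0$. Its derivative there, $\mathbb E[\gamma\phi(\gamma)]$, therefore vanishes.

Let $\ell$ be an affine minorant of $\phi$ that touches it at $\tau$, so that $0\le\phi(\xi)-\ell(\xi)\le4G|\xi-\tau|$. As $\mathbb E[(1+\tau\gamma)\ell(\gamma)]=\ell(\tau)$,

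$$\mathbb E\,\phi(\gamma)=\mathbb E[(1+\tau\gamma)\phi(\gamma)]=\phi(\tau)+\mathbb E[(1+\tau\gamma)(\phi-\ell)(\gamma)].$$

The last integrand can be negative only for $\gamma<-1/\tau$, where it is at least $-8G\gamma^2$. Also,

$$\mathbb E[\gamma^2\mathbf 1_{\gamma<-1/\tau}]\le e^{-1/(4\tau^2)}\,\mathbb E[\gamma^2e^{\gamma^2/4}]\le c/n .$$

Thus $J_t(\tau s_t)\le J_{t-1}(\tau s_{t-1})+cG/n$. Since $J_0(0)=G$, summation and Jensen's inequality give $\tau h(s_n)\le J_n(\tau s_n)\le cG$. The error bound follows from (8) and $\langle s_n,x\rangle\le h(s_n)\Phi(x)$. ■

## APPENDIX C: PROOF OF THEOREM 3

Subsection C.1 extracts a geometric statement from an arbitrary algorithm, and Subsection C.2 turns it into a small family of predictors. Subsections C.3 to C.6 prove the four parts.

### C.1. What an Accurate Algorithm Implies

*Lemma 1:* Let $\Phi$ be a seminorm, $L\ge1$, $\sigma>0$, and $\sigma^2>64LE_{L-1}$. There are maps $v_k=v_k(q_1,b_1,\dots,q_{k-1},b_{k-1})\in\mathbb R^m$, for $1\le k\le L$, with the following property. No orthonormal vectors $q_1,\dots,q_L$, numbers $b_1,\dots,b_L$, and point $x\in\mathcal B$ satisfy, for all $k$,

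$$q_k\perp v_1,\dots,v_k,\qquad |b_k|\ge\sigma,\qquad|\langle q_k,x\rangle-b_k|\le\frac\sigma{4L}. \tag{14}$$

*Proof:* Put $\lambda=\sigma^2/(64L)$, and take an algorithm with $L-1$ products whose worst-case error is below $\lambda$. We may assume that it uses all its products. Run it with this $\lambda$ and with $y=\sigma p_1/4$, where $p_1\in\mathbb R^{2L}$ is a fixed unit vector.

Write its $k$-th request as $Kv_k$ (and set $z_k=0$) or as $K^Tz_k$ (and set $v_k=0$). By a fixed convention, choose a unit vector $p_{k+1}$ orthogonal to $p_1,\dots,p_k,z_1,\dots,z_k$. Given $(q_k,b_k)$, answer the request using

$$K_k=\frac12\sum_{j\le k}\frac\sigma{b_j}(p_j-p_{j+1})\,q_j^T .$$

Let $v_L$ be the output. This defines the maps.

Suppose that (14) holds for all $k$. Put $p_{L+1}=0$ and $K=K_L$. This operator is the average of two operators of norm at most 1, so $\|K\|\le1$. For $j>k$ we have $q_j\perp v_k$ and $p_j,p_{j+1}\perp z_k$. Hence every answer given is correct for $K$, and the algorithm returns $v_L$ on $(K,y,\lambda)$.

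For any point $v$, set $\xi_0=1$ and $\xi_k=2\langle q_k,v\rangle/b_k$. Then

$$\tfrac12\|Kv-y\|^2=\frac{\sigma^2}{32}\sum_{k=1}^L(\xi_k-\xi_{k-1})^2 .$$

At $v=v_L$ we have $\xi_L=0$, so $f(v_L)\ge\sigma^2/(32L)=2\lambda$. At $v=x/2$ we have $|\xi_k-1|\le1/(4L)$, so

$$f(x/2)\le\frac{\sigma^2}{128L}+\frac\lambda2=\lambda .$$

Every minimizer therefore has $\Phi\le1$, and the instance is admissible. The error on it is at least $\lambda$, a contradiction. ■

*Proof of Proposition 1:* Let $L=N+1$ and $\sigma=\rho/\sqrt L$. Whatever the maps $v_k$, we can choose each unit vector $q_k$ in the given subspace, orthogonal to $v_1,\dots,v_k,q_1,\dots,q_{k-1}$, and take $b_k=\sigma$. Some $x\in\mathcal B$ has projection $\sigma\sum_kq_k$, and then (14) holds. By Lemma 1, $\sigma^2\le64LE_N$. ■

### C.2. A Small Family of Predictors

From now on $\Phi$ is a norm. A *predictor* reads unit vectors $\zeta_1,\dots,\zeta_{2n}$ in order and outputs a number after each one. The next construction follows the way experts are built from a mistake-bounded learner in [3].

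*Lemma 2:* Let $L\le n$, $\sigma\ge R/n$, and $\sigma^2>64LE_{L-1}$. There is a family of at most $(2n)^{cL}$ predictors with the following property. For every input sequence and every $x\in\mathcal B$, some member outputs every $\langle\zeta_j,x\rangle$ with error at most $2\sigma$.

*Proof:* We first describe a procedure that knows $x$. Put $\eta=\sigma/(4L)$. The procedure keeps a list $(q_1,b_1),\dots,(q_{k-1},b_{k-1})$, initially empty. With the maps of Lemma 1, it also keeps

$$Z=\operatorname{span}\{v_1,q_1,\dots,v_{k-1},q_{k-1},v_k\}$$

and the Gram–Schmidt basis of $Z$.

On reading $\zeta$, let $\zeta^\perp$ be its component orthogonal to $Z$. If $|\langle\zeta^\perp,x\rangle|\ge\sigma$, append $q_k=\zeta^\perp/\|\zeta^\perp\|$ to the list, with $b_k$ equal to $\langle q_k,x\rangle$ rounded away from zero to a multiple of $\eta$, and update $Z$. In either case, output $\langle\zeta,\tilde x\rangle$. Here $\tilde x$ is the projection of $x$ onto the current $Z$, with its coordinates rounded to multiples of $\eta$.

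Each appended pair satisfies (14). By Lemma 1, fewer than $L$ pairs are appended, so $\dim Z<2L$. After an update, $\zeta\in Z$. The error of every output is therefore at most $\sigma+\sqrt{2L}\,\eta\le2\sigma$.

The procedure uses $x$ only through fewer than $L$ update times and at most $3L$ multiples of $\eta$, each of absolute value at most $R+\eta$. Since $R/\eta\le4n^2$, these data take at most $(2n+1)^L(8n^2+3)^{3L}\le(2n)^{cL}$ values. Each value defines a predictor, which outputs zero from then on if one of its instructions cannot be carried out. ■

### C.3. Proof of Theorem 3 (i)

Take a rule for which the supremum in (11) is at most $w$. If $f(x)<f(x_n)$, Theorem 2 shows that all $\langle u_t,x\rangle$ are positive. Then $0<\langle s_n,x\rangle\le w\Phi(x)$, and (8) gives the claim. Taking $x$ to be a minimizer and letting $w\downarrow w_n$ gives $E_{6n}\le2w_n^2/n^3$. ■

### C.4. Proof of Theorem 3 (ii)

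We may assume $w_n>0$. Fix $0<w<w_n$.

*Step 1: a martingale.* Let $\mathcal W_n$ be the set of orthonormal sequences $(u_1,\dots,u_n)$ for which some $x\in\mathcal B$ satisfies

$$\langle u_t,x\rangle\ge0\ \ \text{for all }t,\qquad\langle s_n,x\rangle\ge w. \tag{15}$$

Going backwards, let $\mathcal W_{t-1}$ consist of the sequences $(u_1,\dots,u_{t-1})$ such that, for every $v\in\mathbb R^m$, there is $u\perp v$ with $(u_1,\dots,u_{t-1},u)\in\mathcal W_t$. The set $\mathcal W_n$ is compact. So is each $\mathcal W_{t-1}$, being an intersection of projections of compact sets.

The empty sequence belongs to $\mathcal W_0$. Otherwise, one extra vector per step would keep every complying sequence outside the sets $\mathcal W_t$, giving $w_n\le w$.

For a sequence in $\mathcal W_{t-1}$, its continuations in $\mathcal W_t$ form a compact set that meets every hyperplane through the origin. By strict separation, the convex hull of this set contains zero. Hence the set carries a finitely supported probability distribution with mean zero.

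Draw $u_1,\dots,u_n$ successively from these distributions, and choose $x=x(u_1,\dots,u_n)$ satisfying (15). At each step, also draw a conditionally independent copy $u_t'$ of $u_t$, which has no influence on later draws. Put $a_t=\langle u_t,x\rangle$ and $a_t'=\langle u_t',x\rangle$. Given all of $u_1,\dots,u_n$, the vector $u_t'$ still has mean zero. Thus

$$a_t\ge0,\qquad\sum_ta_t\ge w,\qquad\mathbb E\,a_t'=0. \tag{16}$$

*Step 2: comparing the two samples.* We use a sequential symmetrization, as in [17]. For $R/n\le\sigma\le R$, let $L(\sigma)$ be the least $L\le n$ with $\sigma^2>64LE_{L-1}$, or $n$ if there is none. With a sufficiently large constant $c$, define

$$H(\sigma)=\begin{cases}n,&\sigma<R/n,\\ c\log(2n)\,L(\sigma),&R/n\le\sigma\le R,\\ 0,&\sigma>R.\end{cases}$$

We claim that, for every $\sigma>0$,

$$\mathbb E\,\#\{t:a_t>5\sigma\}\le2\,\mathbb E\,\#\{t:a_t'>\sigma\}+H(\sigma), \tag{17}$$

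$$\mathbb E\,\#\{t:a_t'<-5\sigma\}\le2\,\mathbb E\,\#\{t:a_t<-\sigma\}+H(\sigma)=H(\sigma). \tag{18}$$

The left-hand sides are at most $n$, and they vanish for $\sigma>R$. So we need only treat the values of $\sigma$ for which Lemma 2 applies with $L=L(\sigma)$.

Feed the pairs $\{u_t,u_t'\}$ to a fixed predictor, ordering each pair by an independent fair coin. Let $X_t$ and $X_t'$ be the indicators that its outputs for $u_t$ and $u_t'$, respectively, exceed $3\sigma$. Given the earlier steps and the pair as presented, each of its two positions is equally likely to hold $u_t$. Since $\frac12(\frac32+\frac49)<1$, the conditional expectation of $(3/2)^{X_t-2X_t'}$ is at most 1. Hence

$$\mathbb E\,(3/2)^{\sum_t(X_t-2X_t')}\le1 .$$

Summing over the family of Lemma 2 and applying Jensen's inequality,

$$\mathbb E\max_{\text{predictors}}\sum_t(X_t-2X_t')\le\log_{3/2}\big[(2n)^{cL(\sigma)}\big]\le H(\sigma).$$

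For a predictor that is accurate for $x$, the event $a_t>5\sigma$ implies $X_t=1$, and $X_t'=1$ implies $a_t'>\sigma$. This proves (17). Exchanging the two samples and using outputs below $-3\sigma$ proves (18).

*Step 3: integration.* Let $I=\int_0^\infty H(\sigma)\,d\sigma$. Integrating (17) and (18) over $\sigma$ gives

$$\tfrac15\,\mathbb E\sum_ta_t\le2\,\mathbb E\sum_t(a_t')_++I,\qquad\tfrac15\,\mathbb E\sum_t(a_t')_-\le I .$$

By (16), the positive and negative parts of $a_t'$ have the same expectation. Hence $w\le55I$.

Finally, $L(\sigma)\le2+\#\{2\le L\le n:\sigma\le8\sqrt{LE_{L-1}}\}$, and $\sqrt{LE_{L-1}}\le\sqrt2\,e_{L-1}$ for $L\ge2$. Therefore

$$I\le R+c\log(2n)\Big(2R+12\sum_{N=1}^ne_N\Big).$$

Letting $w\uparrow w_n$ proves (ii). ■

### C.5. Proof of Theorem 3 (iii)

We construct a subspace $V_0$ for Proposition 3 by repeatedly halving the dimension, following Milman and Pisier [12].

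Let $X\subset\mathbb R^m$ have dimension $k>n\ge32$, and let $D$ be the projection of $\mathcal B$ onto $X$. Then $h_D=h$ on $X$. Take $T$ from Theorem 4. Let $X'$ be spanned by eigenvectors for its $\lceil k/2\rceil$ largest eigenvalues, let $\mu$ be the smallest of these, and let $Y$ be the orthogonal complement of $X'$ in $X$. Comparing covariances,

$$\mathbb E\|g_{X'}\|_D\le\mu^{-1}\,\mathbb E\|Tg_X\|_D,\qquad\mathbb E\,h(g_Y)\le\mu\,\mathbb E\,h_D(T^{-1}g_X).$$

Consequently,

$$\mathbb E\,h(g_Y)\le\frac{c\,k\log(2k)}{\mathbb E\|g_{X'}\|_D}. \tag{19}$$

Apply Theorem 5 to $D\cap X'$, with $j=\lfloor k/4\rfloor$. It gives a subspace of dimension at least $k/4$ on which the projection of $\mathcal B$ contains a ball of radius $\sqrt k/(c\,\mathbb E\|g_{X'}\|_D)$. By Proposition 1, that radius is at most $k\sqrt{E_{\lfloor k/8\rfloor-1}}$. Substituting into (19),

$$\mathbb E\,h(g_Y)\le c\,k^{3/2}\log(2k)\sqrt{E_{\lfloor k/8\rfloor-1}}\le c\sum_{k/32\le N\le k/16}e_N\log(2N). \tag{20}$$

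The last inequality holds because $E_N$ is non-increasing, $\lfloor k/8\rfloor-1\ge k/16$, and the sum has at least $k/64$ terms.

Start with $X=\mathbb R^m$ and replace $X$ by $X'$ until its dimension is at most $n$. Call the result $V_0$. The discarded subspaces $Y$ form an orthogonal decomposition of $V_0^\perp$, and each $N$ occurs in at most two of the sums in (20). By the triangle inequality,

$$\mathbb E\,h(g_{V_0^\perp})\le c\sum_{N\ge n/32}e_N\log(2N).$$

Since $\langle s_n,x\rangle\le h(s_n)$ on $\mathcal B$, Proposition 3 gives (iii). ■

### C.6. Proof of Theorem 3 (iv)

The hypothesis gives $e_N\le BN^{(1-r)/2}$.

- If $r<3$, part (ii) gives $w_n\le c_rBn^{(3-r)/2}\log(2n)$.
- If $r=3$, part (ii) gives $w_n\le cB\log^2(2n)$.
- If $r>3$, part (iii) gives $w_n\le c_rBn^{(3-r)/2}\log^{3/2}(2n)$ for $n\ge32$. Part (ii) gives the same bound for $n<32$, after enlarging $c_r$.

Apply part (i) with $w=w_n+2^{-n}R$, which depends only on $\Phi$ and $n$. In all three cases $w\le c_rBn^{(3-r)/2}\log^2(2n)$, and the claim follows. ■
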